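\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{A Fare Fight: Existence and Nonexistence of Pure Equilibria in Dynamic Ticket Pricing with Finitely Many Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time price competition among finitely many sellers with discrete inventories and a common deadline. This is the oligopoly version of the Gallego--van Ryzin model, which the mean field game of Ayd{\i}n, Parmaks{\i}z and Sircar is designed to approximate. We ask whether it has an equilibrium in pure strategies. Under logit demand we prove that a Markov perfect equilibrium exists for any number of firms, any inventories, any horizon and any continuous time-varying coefficients, and we obtain it as a limit of discrete-time equilibria. The same holds for isoelastic attraction demand with a common transcendental exponent and a compact price range. The key step uses the Ax--Schanuel theorem to show that every instantaneous pricing game has finitely many equilibria. Under linear demand with unrestricted real prices, an equilibrium always exists for two firms. It can fail to exist for three or more identical firms that may each oversell one ticket: at every positive level of competition, an interval of overselling penalties admits no pure subgame perfect equilibrium. In the mean field scaling, with positive discounting and at least thirteen units per firm, every penalty in an explicit fixed interval rules out pure Markov perfect equilibria once there are sufficiently many firms.
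\end{abstract}

\section{Introduction}

An airline that lowers a fare sells its own seats faster and its rivals' seats more slowly. The second effect matters because a rival that sells out stops competing. A seller of perishable inventory may therefore want to lose a customer, and it may care to whom. This paper asks whether prices that take both effects into account can be in equilibrium throughout the selling period.

For a single seller the standard model is that of \cite{GvR}, in which the price controls the intensity of a counting process of sales. With several sellers, dynamic programming gives a system of Hamilton--Jacobi--Bellman (HJB) equations whose right-hand side is a Nash equilibrium payoff of an instantaneous pricing game, the \emph{stage game}. Ayd{\i}n, Parmaks{\i}z and Sircar \cite{APS} point to the difficulty of such games, even for two firms (see \cite{LS}), and pass to a continuum of sellers. They derive a linear demand function from a finite market, and prove existence and uniqueness of a mean field equilibrium under weak competition. Their directions for further work include logit and isoelastic demand, overselling, and the relation to the game with $N$ firms. We study the $N$-firm game itself, with these demand functions and with overselling.

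Existence of exact equilibria is known mainly in discrete time. Lin and Sibdari \cite{LinSib} treat logit demand, and Mart\'inez-de-Alb\'eniz and Talluri \cite{MT} solve a model with homogeneous goods. In continuous time, Gallego and Hu \cite{GH} analyze the deterministic game and use it to construct asymptotic equilibria of the stochastic one. The closest work to ours is by Horta\c{c}su, \"Ory and Williams \cite{HOW} and Betancourt, Horta\c{c}su, \"Ory and Williams \cite{BHOW}. They reduce the problem to the stage game used below, and give sufficient conditions for existence, for uniqueness, and for convergence to a system of differential equations. That passage to continuous time relies on the stage equilibrium staying on a regular branch. In general a branch can end, and prices then have to jump (Proposition \ref{prop:jump}).

The general theory of continuous-time stochastic games does not close this gap. Levy \cite{Levy13} proves that Markov equilibria exist when players can correlate their actions through a public signal, and shows in \cite{Levy21} that without such a signal they need not exist, even in mixed strategies.

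We prove that under logit demand a pure Markov perfect equilibrium always exists, with no smallness, uniqueness or genericity assumption. To our knowledge this is the first such theorem for the continuous-time game. For the linear demand of \cite{APS}, the answer depends on the number of firms. With real prices, two firms always have an equilibrium. Three or more need not have one when they may oversell. The failure persists in arbitrarily large markets, although the mean field game with overselling has an equilibrium, as Chen and Nakano \cite{CN} show for a compact price set and a fixed tie-breaking rule.

Section \ref{sec:model} presents the game and the theorems. Section \ref{sec:alg} gives the algorithm that constructs the equilibria, and Section \ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Stochastic Intensity Game}\label{sec:model}

\subsection{Model Dynamics}

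There are $N$ firms, a horizon $T<\infty$ and a discount rate $r\ge0$. Firm $i$ starts with $K_i\geq1$ units. The state is the inventory vector $x\in\mathcal X=\prod_i\{0,\dots,K_i\}$, and $S(x)=\{i:x_i>0\}$ is the set of firms in stock. These firms post prices in a closed interval $P$, which has nonempty interior and contains a nonnegative number. Firm $j\in S(x)$ sells with intensity $\lambda_j(t,x,p)$, and the state then moves to $x-\e_j$. We set $\lambda_j=0$ for $j\notin S(x)$. Firm $i$ maximizes
\[
\mathbb E\Big\{\int_t^T e^{-r(s-t)}p_i\lambda_i\,ds+e^{-r(T-t)}\Psi_i(X_T)\Big\},
\]
where $\Psi_i:\mathcal X\to\R$ is arbitrary. Worthless leftover tickets correspond to $\Psi=0$.

A \emph{history} $h$ lists the times and sellers of past sales. A \emph{strategy} is a bounded Borel function $p_i(t,h)\in P$, so all strategies in this paper are pure. A profile is a \emph{subgame perfect equilibrium} (SPE) if no firm gains from another strategy after any $(t,h)$. It is a \emph{Markov perfect equilibrium} (MPE) if, in addition, its prices depend only on $(t,x)$.

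Given continuation values $V=(V_i(x))_{i,x}$, the stage game at $(t,x)$ has players $S(x)$ and payoffs
\begin{equation}\label{eq:stage}
\begin{gathered}
H_i(t,x,V;p)=\lambda_i\,(p_i-c_i)+\sum_{j\in S(x)\setminus\{i\}}\lambda_j\,\omega_{ij},\\
c_i=V_i(x)-V_i(x-\e_i),\qquad \omega_{ij}=V_i(x-\e_j)-V_i(x).
\end{gathered}
\end{equation}
Here $c_i$ is the opportunity cost of a ticket and $\omega_{ij}$ is the gain to $i$ from a sale by $j$. For a sold-out firm, $H_i$ consists of the sum alone. The HJB system is
\begin{equation}\label{eq:hjb}
\frac{dV_i(t,x)}{dt}-rV_i(t,x)+H_i\big(t,x,V(t);p(t,x)\big)=0,\qquad V(T)=\Psi,
\end{equation}
where $p(t,x)$ must be a Nash equilibrium of the stage game.

\subsection{Intensity Models}

All coefficients below are continuous functions of $t\in[0,T]$, with $\Lambda>0$ and $\beta_j>0$. An \emph{attraction model} has
\[
\lambda_j=\frac{\Lambda(t)f_j}{1+\sum_{k\in S(x)}f_k}.
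\]
It is \emph{logit} if $f_j=e^{\alpha_j(t)-\beta_j(t)p_j}$. It is \emph{isoelastic} if $f_j=e^{\alpha_j(t)}p_j^{-\sigma}$ for a common constant $\sigma>1$, in which case we require $P$ to be a compact subset of $(0,\infty)$.

The \emph{linear model} has $\lambda_j=\Lambda(t)q_j$, where
\begin{equation}\label{eq:lin}
q=\argmax_{q\in[0,\infty)^{S(x)}}\Big\{\sum_j u_jq_j-\frac12\sum_jq_j^2-\frac\gamma2\sum_{j\ne k}q_jq_k\Big\},\qquad u_j=\alpha_j(t)-p_j .
\end{equation}
The last sum is over ordered pairs, and $\gamma=\epsilon/(N-1)\in(0,1)$, where $\epsilon$ is the level of competition. For $\alpha_j\equiv\Lambda\equiv1$ this is the finite market of \cite[Appendix A]{APS}. The \emph{overselling game} is that market with
\begin{equation}\label{eq:over}
\Psi_i(x)=-\theta\,\mathbf 1_{\{x_i=0\}},\qquad 0<\theta<1 .
\end{equation}
In words, the last unit of each firm is an oversold ticket, and selling it costs $\theta$ at departure.

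\subsection{Main Results}

We say that the stage games have \emph{persistent equilibria} if, for each $x$, there are nonempty finite sets $\cE_x(t,V)$ of pure Nash equilibria of \eqref{eq:stage} that are locally bounded and lower semicontinuous in $(t,V)$. The latter means that $\dist(p,\cE_x(t_n,V_n))\to0$ whenever $p\in\cE_x(t,V)$ and $(t_n,V_n)\to(t,V)$. The existence theorems rest on the following proposition.

\begin{prop}\label{prop:stage}
\textup{(a)} In the logit model, and in the isoelastic model with $\sigma$ transcendental, every stage game has finitely many pure Nash equilibria, and the stage games have persistent equilibria.

\textup{(b)} In the linear model with $N=2$ and $P=\R$, the stage games have persistent equilibria.
\end{prop}

The two parts are proved in Appendices \ref{app:attr} and \ref{app:duo}.

\begin{thm}\label{thm:logit}
Consider the logit model, or the isoelastic model with $\sigma$ transcendental. For all $N$, $(K_i)$, $T$, $r\ge0$ and $\Psi$, there is an MPE whose prices are continuous in $t$ outside a countable set. It is a limit of pure Markov perfect equilibria of the discrete-time games of Section \ref{sec:alg}, along a sequence of period lengths tending to zero. The values converge uniformly, and the prices converge outside a countable set of times.
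\end{thm}

\begin{thm}\label{thm:duo}
Consider the linear model with $N=2$ and $P=\R$. For all $\gamma\in(0,1)$, $(K_i)$, $T$, $r\ge0$ and $\Psi$, there is an MPE whose prices are continuous in $t$ outside a countable set.
\end{thm}

The restriction to two firms cannot be removed.

\begin{thm}\label{thm:three}
Let $N\ge3$, $0<\epsilon<N-1$, $r\ge0$ and $T>0$, and let $P$ be $\R$ or $[0,\infty)$. There is a nonempty open interval of penalties $\theta$ for which the overselling game has no SPE whenever $K_1\ge3$.
\end{thm}

For Markov equilibria in large markets, the penalty does not need to be tuned.

\begin{thm}\label{thm:large}
Let $\epsilon>0$, $r>0$ and $T>0$, let $P$ be $\R$ or $[0,\infty)$, and suppose that
\[
\frac{2}{2+\epsilon}<\theta<1 .
\]
There is $N_0$ such that the overselling game has no MPE whenever $N\ge N_0$ and all $K_i\ge13$.
\end{thm}

\begin{rem}
In a large market in which almost every firm still has seats at the deadline, $2/(2+\epsilon)$ is the price at which a firm's demand vanishes. For a monopolist that price is $1$. Theorem \ref{thm:large} thus covers every penalty that deters last-minute overselling in such a market but would not deter a monopolist.
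\end{rem}

For existence, the obstacle is that the set of stage equilibria is upper semicontinuous but not convex, so the usual theory of differential inclusions does not apply. Isolated fixed points of nonzero index survive perturbation, a classical observation \cite{ONeill}. They form a lower semicontinuous family if \emph{every} stage game has finitely many equilibria. Generic finiteness does not suffice for this argument, because the path of $V$ is endogenous. We obtain finiteness from Ax's theorem \cite{Ax}, and then solve \eqref{eq:hjb} by the selection method of Bressan \cite{Bressan}.

Nonexistence has an economic cause. Take two firms that have only an oversold ticket left, and are on the verge of offering it. Each gains when the other sells and leaves. For a range of costs, each wants to sell if the other does not, and each wants to withdraw if both sell. Nor can exactly one of them sell. The other firms then price so that the idle firm's demand is just zero, and the seller profits by moving its price in one direction or the other.

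\section{Constructing an Equilibrium}\label{sec:alg}

\subsection{Algorithm}

Assume that the stage games have persistent equilibria. Let $\Delta=T/n$ and $t_l=l\Delta$.

\subsubsection*{Step 0: Fix a selection rule}
Choose $g(t,V)\in\prod_x\cE_x(t,V)$ as in Appendix \ref{app:sel}. The rule does not depend on $n$. Set $V^n(T)=\Psi$.

\subsubsection*{Step 1: Solve the stage games}
Given $V^n(t_l)$, use the prices $p^n=g(t_l,V^n(t_l))$ on $(t_{l-1},t_l]$.

\subsubsection*{Step 2: Update the values}
Set
\begin{equation}\label{eq:euler}
V^n(t_{l-1})=V^n(t_l)+\Delta\big[H(t_l,\cdot\,,V^n(t_l);p^n)-rV^n(t_l)\big],
\end{equation}
and return to Step 1 until $t=0$ is reached.

\medskip
For an attraction model and $\Delta(r+\max\Lambda)\le1$, this is backward induction in a discrete-time game. In period $l$ of that game, firm $j$ sells with probability $\Delta\lambda_j(t_l,x,p)$, play stops with no further payoff with probability $r\Delta$, and otherwise nothing happens. Hence $p^n$ is a pure Markov perfect equilibrium of that game.

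\subsection{Convergence and Price Jumps}

\begin{prop}\label{prop:conv}
In any of the three models, suppose that the stage games have persistent equilibria. Along a subsequence, the linear interpolations of $V^n$ converge uniformly to the values of an MPE $p$. Outside a countable set of times, $p$ is continuous and $p^n\to p$.
\end{prop}

Theorems \ref{thm:logit} and \ref{thm:duo} follow from Propositions \ref{prop:stage} and \ref{prop:conv}. The exceptional set of times cannot be dropped.

\begin{prop}\label{prop:jump}
There is a logit duopoly, with coefficients affine in $t$ and terminal payoffs depending on both inventories, in which no MPE has prices continuous in $t$.
\end{prop}

\section{Conclusion}\label{sec:conc}

The continuous-time logit pricing game has a pure equilibrium in every market. Under linear demand, existence holds for two firms and can fail for any larger number. In the setting of Theorem \ref{thm:large}, a justification of the mean field model cannot go through exact pure Markov perfect equilibria, since large markets have none.

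Several questions remain. We have not decided existence in the linear model with three or more identical firms and $\Psi=0$. Theorem \ref{thm:duo} allows negative prices, and we do not know whether it holds for $P=[0,\infty)$. Probit demand and algebraic exponents $\sigma$ are not covered. Finally, we make no claim about uniqueness, or about equilibria with randomized prices.

\appendix

\section{Proof of Proposition \ref{prop:conv}}

\subsection{Dynamic programming}

\begin{lem}\label{lem:dp}
\textup{(a)} Let $V$ be Lipschitz and let $p(t,x)$ be bounded and Borel. Suppose that $V(T)=\Psi$ and that, for almost every $t$, \eqref{eq:hjb} holds and $p(t,x)$ is a stage equilibrium. Then $p$ is an MPE with values $V$.

\textup{(b)} Let $W_i(t,h)$ be the continuation payoffs of an SPE. Form the stage game from $W(t,h)$ and $W(t,h\oplus(t,j))$, where $h\oplus(t,j)$ appends a sale by $j$ at time $t$. Then $W(\cdot,h)$ is Lipschitz, uniformly in $h$. For each $h$ and almost every $t$, we have $W_i'-rW_i+H_i=0$, and $p(t,h)$ is a stage equilibrium.
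\end{lem}

\begin{proof}
(a) Bounded strategies give bounded intensities. By Dynkin's formula, the payoff of firm $i$ from a strategy $\tilde p_i$, minus $V_i(t,x)$, equals
\[
\mathbb E\int_t^Te^{-r(s-t)}\big[H_i(\tilde p_i,p_{-i})-H_i(p)\big]ds .
\]
This is nonpositive, and it vanishes for $\tilde p_i=p_i$.

(b) Put $D(t,s)=\exp(-\int_t^s(r+\sum_j\lambda_j))$, computed along the history $h$. Conditioning on the next sale gives
\[
W_i(t,h)=\int_t^TD(t,s)\Big[p_i\lambda_i+\sum_j\lambda_jW_i\big(s,h\oplus(s,j)\big)\Big]ds+D(t,T)\Psi_i(x).
\]
This yields measurability (by induction on the total inventory), the Lipschitz bound and the differential equation. Now let firm $i$ post a constant price $\pi$ during $[t,t+\delta]$ while the history is $h$, and follow its strategy otherwise. Subtracting the two linear differential equations shows that its gain is
\[
\int_t^{t+\delta}D^\pi(t,s)\big[H_i(\pi,p_{-i})-H_i(p)\big]ds\le0,
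\]
where $D^\pi$ is the factor $D$ under the deviation. Apply Lebesgue's differentiation theorem for each $\pi$ in a countable dense subset of $P$, and use continuity of $H_i$ in $\pi$.
\end{proof}

\subsection{The selection rule}\label{app:sel}

This construction is a version of the one in \cite{Bressan}. In all three models $R=\sup(p_i\lambda_i)^+$ is finite. In the linear model this follows from $q_i\le u_i^+$. Let
\[
\Omega=\{(t,V):0\le t\le T,\ |V|_\infty\le|\Psi|_\infty+RT\},\qquad \cE=\prod_x\cE_x,
\]
and let $M$ bound $|H-rV|_\infty$ over $(t,V)\in\Omega$ and $p\in\cE(t,V)$. On $\Omega$ use the linear coordinates
\begin{equation}\label{eq:coord}
t\qquad\text{and}\qquad V_i(x)+(M+1)t\quad(i\le N,\ x\in\mathcal X).
\end{equation}
Each coordinate is strictly increasing along the graph of any $M$-Lipschitz path.

We construct functions $g_k$ on $\Omega$, each constant on the half-open dyadic cubes of some generation in these coordinates, with two properties. First, the value of $g_k$ on a cube $C$ is at distance less than $2^{-k}$ from $\cE(z)$ for every $z\in\Omega\cap\overline C$. Second, $|g_{k+1}-g_k|<2^{-k}$.

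Given $g_k$ and such a cube, choose for each $z\in\Omega\cap\overline C$ a point $p_z\in\cE(z)$ at distance less than $2^{-k}$ from the value on $C$. By lower semicontinuity, $\dist(p_z,\cE(\cdot))<2^{-k-1}$ on a neighborhood of $z$. By the Lebesgue number lemma, the part in $\Omega$ of each sufficiently small closed subcube lies in one of these neighborhoods. Assign the corresponding $p_z$ to that subcube. This defines $g_{k+1}$. The function $g_0$ is obtained in the same way from arbitrary points $p_z\in\cE(z)$.

The uniform limit $g=\lim g_k$ is Borel and satisfies $g(z)\in\cE(z)$. It is continuous at every point of $\Omega$ at which none of the coordinates \eqref{eq:coord} is a dyadic rational.

\subsection{Passing to the limit}

Fix a nonnegative $p^0\in P$. Let $L$ bound $\sum_j\lambda_j$ over all profiles in $\cE(\Omega)$, and over the profiles obtained from them when one firm switches to $p^0$. Take $\Delta(L+r)\le1$. The $(i,x)$ entry of \eqref{eq:euler} is
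\[
\Delta p_i\lambda_i+\Big(1-r\Delta-\Delta\sum_j\lambda_j\Big)V_i^n(t_l,x)+\Delta\sum_j\lambda_jV_i^n(t_l,x-\e_j).
\]
This is at most $|V^n(t_l)|_\infty+R\Delta$. It is at least $-|V^n(t_l)|_\infty$, because a firm in stock does not gain by switching to $p^0$ and a sold-out firm has no revenue term. So the iteration stays in $\Omega$, and the interpolations are $M$-Lipschitz. A subsequence converges uniformly to an $M$-Lipschitz path $V$.

Along the graph of $V$, each coordinate \eqref{eq:coord} takes each dyadic value at most once. Hence $g$ is continuous at $(t,V(t))$ for all but countably many $t$. At those times $p(t)=g(t,V(t))$ is continuous and $p^n(t)\to p(t)$. Dominated convergence in \eqref{eq:euler} gives \eqref{eq:hjb}, and Lemma \ref{lem:dp}(a) completes the proof. \qed

\section{Proofs for the Attraction Models}\label{app:attr}

\subsection{Equilibria as fixed points}

We drop the factor $\Lambda$, and all indices range over $S=S(x)$. For a real number $h_i$, the difference $H_i(p)-h_i$ has the sign of
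\begin{equation}\label{eq:sign}
f_i(p_i)(p_i-c_i-h_i)+\sum_{j\ne i}f_j\,(\omega_{ij}-h_i)-h_i .
\end{equation}
The function $p\mapsto f_i(p)(p-y)$ has a unique maximizer $\pi_i(y)$ on $P$. It is the projection onto $P$ of $y+1/\beta_i$ in the logit model, and of $\sigma y/(\sigma-1)$ in the isoelastic model. The maximum $\phi_i(y)$ is nonincreasing in $y$.

By \eqref{eq:sign}, a profile $p$ with payoffs $h=H(p)$ is an equilibrium if and only if $p_i=\pi_i(c_i+h_i)$ for all $i$. So equilibria correspond bijectively to fixed points of the continuous map
\[
\Phi(h)=H\big((\pi_i(c_i+h_i))_{i\in S}\big).
\]
Let $B$ exceed all $|\omega_{ij}|$ and $|\phi_i(c_i)|$. Again by \eqref{eq:sign}, $\Phi_i(h)<h_i$ when $h_i\ge B$, and $\Phi_i(h)>h_i$ when $h_i\le-B$. Thus all fixed points lie in $(-B,B)^S$. The linear homotopy to the identity shows that $\mathrm{id}-\Phi$ has degree one on this cube. In particular the equilibrium set is compact, and it is locally bounded in $(t,V)$.

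\subsection{Finiteness}

We use two published results.
\begin{itemize}
\item \emph{Curve selection} \cite{Loj}. If the common zero set of finitely many real analytic functions has a non-isolated point, then it contains a nonconstant real analytic arc.
\item \emph{Ax's theorem} \cite{Ax}. Let $y_1,\dots,y_m$, with $m\ge1$, be holomorphic germs in one variable that are linearly independent over $\Q$ modulo constants. Then the field $\C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\C$.
\end{itemize}

Suppose that a stage game has infinitely many equilibria. Infinitely many of them share the same set $I$ of firms with prices interior to $P$, and the same endpoint prices for the other firms. For $i\in I$ they satisfy
\begin{equation}\label{eq:foc}
p_i=c_i+H_i+1/\beta_i\quad\text{(logit)},\qquad (\sigma-1)p_i=\sigma(c_i+H_i)\quad\text{(isoelastic)}.
\end{equation}
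By compactness and curve selection, \eqref{eq:foc} holds along a nonconstant analytic arc on which the prices outside $I$ are constant. We regard all quantities as germs along this arc.

\subsubsection*{The logit model}
Substituting \eqref{eq:foc} into the definition of $H_i$ gives
\begin{equation}\label{eq:Hlogit}
H_i=\frac{f_i/\beta_i+\sum_{j\ne i}f_j\omega_{ij}}{1+\sum_{j\ne i}f_j},\qquad i\in I.
\end{equation}
So every $z_i=\log f_i=\alpha_i-\beta_ip_i$ lies in the field $\C(f)$. Relabel so that $z_1,\dots,z_d$ is a basis of the $\Q$-span of the $z_i$ modulo constants. Here $d\ge1$, since the arc is nonconstant. Each $f_j$ has a positive integer power that is a constant times a Laurent monomial in $f_1,\dots,f_d$. Therefore $\trdeg\C(z,f)=\trdeg\C(f)\le d$. This contradicts Ax's theorem.

\subsubsection*{The isoelastic model}
Now put $z_i=\log p_i$. Let $\cW$ be the $\Q$-span of the $z_i$ modulo constants, with basis $w=(z_1,\dots,z_d)$ after relabeling. Let $d'$ be the dimension of their $\Q(\sigma)$-span modulo constants, and let $k=\dim_\Q(\cW\cap\sigma\cW)$. A basis of this intersection gives rational $k\times d$ matrices $A_0$ and $A_1$, with $A_1$ of rank $k$, such that $(\sigma A_1-A_0)w=0$ modulo constants. If $k\geq1$, some $k\times k$ minor of $\sigma A_1-A_0$ is a rational polynomial of degree $k$ in $\sigma$, and it is nonzero because $\sigma$ is transcendental. Hence $d'\le d-k$, and
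\[
\dim_\Q(\cW+\sigma\cW)=2d-k\ge d+d'.
\]
Apply Ax's theorem to a basis chosen among the $z_i$ and $\sigma z_i$. It gives $\trdeg\C(z,p,f)\ge d+d'+1$. Since $\trdeg\C(z)\le d'$, we obtain
\begin{equation}\label{eq:trd}
\trdeg\C(p,f)\ge d+1 .
\end{equation}

For a suitable integer $m\geq1$, each $f_j$ is a positive constant times a Laurent monomial in $v_l=e^{-\sigma z_l/m}$, $l\le d$. So $\trdeg\C(f)\le d$. With $F_i=1+\sum_{j\ne i}f_j$, condition \eqref{eq:foc} reads
\[
p_i\big[(\sigma-1)F_i-f_i\big]=\sigma\Big(c_iF_i+\sum_{j\ne i}f_j\omega_{ij}\Big).
\]
Let $J$ be the set of $i$ for which $p_i$ is nonconstant and the square bracket vanishes identically. For $i\notin J$ we have $p_i\in\C(f)$. So $J\neq\emptyset$ by \eqref{eq:trd}.

For $i\in J$ we have $\sigma f_i=(\sigma-1)(1+\sum_jf_j)$. These $f_i$ are therefore equal and the corresponding prices are proportional, so $\trdeg\C(p,f)\le\trdeg\C(f)+1$. Moreover, for $i\in J$ the identity $f_i=(\sigma-1)F_i$ is a nontrivial Laurent polynomial relation among $v_1,\dots,v_d$. Indeed, its left side is a nonconstant monomial, while its right side has a positive constant term. Thus $\trdeg\C(f)\le d-1$, which contradicts \eqref{eq:trd}.

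\subsection{Proof of Proposition \ref{prop:stage}(a)}

All fixed points of $\Phi$ are now known to be isolated, so each has an index, and the indices sum to one. Let $\cE_x(t,V)$ consist of the equilibria of nonzero index. It is nonempty, finite and locally bounded.

Given a fixed point of nonzero index, $\mathrm{id}-\Phi$ has nonzero degree on every sufficiently small ball around it. For a fixed such ball, the degree is unchanged at nearby $(t,V)$. The perturbed map also has finitely many fixed points, so one of those in the ball has nonzero index. This is lower semicontinuity. \qed

\subsection{Proof of Proposition \ref{prop:jump}}

Take $K_1=K_2=1$, $r=0$, $\Lambda=\beta_i=1$ and $P=\R$. Let $\Psi_1(1,0)=\Psi_2(0,1)=9$, with all other terminal payoffs zero. Let $\alpha_2=6$ and $\alpha_1(t)=A(2t/T-1)$. We choose $A$ large and then $T$ small.

In any MPE we have $V=\Psi+O(T)$, because the total sales intensity is at most one, revenue accrues at rate at most $R$, and a firm can post the price zero. So $c_i=O(T)$ and $\omega_{ij}=9+O(T)$ in the state $(1,1)$. If prices are continuous, then Lemma \ref{lem:dp}(b), \eqref{eq:foc} and \eqref{eq:Hlogit} give, at every $t$,
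\[
\alpha_i-1=\Gamma(f_i,f_j)+O(T),\qquad \Gamma(f,f')=\log f+\frac{f+9f'}{1+f'} .
\]
Define $\varphi$ by $\Gamma(\varphi(f),f)=5$, and put $\chi(f)=\Gamma(f,\varphi(f))$. Then $\varphi(1)=1$ and $\chi'(1)=\frac32-\frac83<0$. Fix $0<f_-<1<f_+$ with $\chi(f_-)>\chi(f_+)$.

Since $0\le\Gamma(f,f')-\log f\le f+9$, a large $A$ forces $f_1(0)<f_-$ and $f_1(T)>f_+$. So there are times $t_-<t_+$ with $f_1(t_\pm)=f_\pm$. Also $\log f_2=\log\varphi(f_1)+O(T)$, because $\Gamma$ increases at rate at least one in $\log f$. Hence
\[
\alpha_1(t_-)-\alpha_1(t_+)=\chi(f_-)-\chi(f_+)+O(T)>0,
\]
although $\alpha_1$ is increasing. \qed

\section{Proof of Proposition \ref{prop:stage}(b)}\label{app:duo}

We drop $\Lambda$, use $u_i=\alpha_i-p_i$ as the action of firm $i$, and put $a_i=\alpha_i-c_i$. If only firm $i$ is in stock, we select $u_i=a_i^+/2$. Suppose that both are in stock. Write $\omega_1=\omega_{12}$, $\omega_2=\omega_{21}$, $b_i=a_i-\gamma\omega_i$ and $m_i=a_i/2$, and let $j$ denote the rival of $i$.

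Demand is characterized by $q_i=(u_i-\gamma q_j)^+$. Given $u_j$, firm $i$ can obtain any quantity $q\ge0$, with payoff
\[
\Pi_i(q;u_j)=q(a_i-q)+(\omega_i-\gamma q)(u_j-\gamma q)^+ .
\]
Let $I_i(q;u_j)$ be the same expression without the positive part. It is strictly concave in $q$, with derivative $b_i-\gamma u_j-2(1-\gamma^2)q$.

\subsection{Three candidates}

Let $q^*$ minimize the strictly convex function $\frac{2-\gamma^2}{2}(q_1^2+q_2^2)+\gamma q_1q_2-b_1q_1-b_2q_2$ over $q\ge0$. It is continuous in the parameters, and
\begin{equation}\label{eq:lcp}
b_i\le(2-\gamma^2)q_i^*+\gamma q_j^*,\qquad\text{with equality if }q_i^*>0 .
\end{equation}
The profile $u_i^*=q_i^*+\gamma q_j^*$ produces the demand $q^*$. By \eqref{eq:lcp}, $q_i^*$ maximizes $I_i(\cdot;u_j^*)$ on $[0,\infty)$. Call firm $i$ \emph{tempted} if
\[
\gamma m_i>u_j^*\qquad\text{and}\qquad m_i^2\ge I_i(q_i^*;u_j^*).
\]
We have $\Pi_i=I_i$ for $\gamma q\le u_j^*$, and $\Pi_i=q(a_i-q)$ for larger $q$. So $u^*$ is an equilibrium if neither firm is tempted.

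The other two candidates are the monopoly profiles $u^{(i)}$, given by
\[
u_i=m_i,\qquad u_j=(\gamma m_i-|\omega_i-\gamma m_i|)^+ .
\]
Consider the open condition
\[
(O_i)\qquad m_i>0,\qquad b_j<\gamma m_i,\qquad\text{and}\qquad\big(\gamma m_j<m_i\ \text{ or }\ m_j^2<\omega_jm_i\big).
\]
Under $(O_i)$, the profile $u^{(i)}$ produces $q_i=m_i$ and $q_j=0$, and we check that it is an equilibrium. For firm $i$, whenever $u_j>\gamma q$,
\[
(\omega_i-\gamma q)(u_j-\gamma q)\le\gamma^2(m_i-q)^2-(\omega_i-\gamma m_i)^2\le(m_i-q)^2 .
\]
Since $q(a_i-q)=m_i^2-(m_i-q)^2$, we get $\Pi_i\le m_i^2$ everywhere. For firm $j$, the payoff decreases on $[0,m_i/\gamma]$ from its initial value $\omega_jm_i$, because $b_j<\gamma m_i$. Beyond that interval it equals $q(a_j-q)$. By the last part of $(O_i)$, it then keeps decreasing or stays below $\omega_jm_i$.

\subsection{One of the candidates is an equilibrium}

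We claim that if some firm is tempted, then there is a firm $i$ that is tempted and satisfies $(O_i)$. Suppose that firm $1$ is tempted, and drop the stars. Then $m_1>0$, and $y=m_1-q_1$ satisfies $\gamma y>q_2\ge0$.

Put $w=\omega_1-\gamma q_1$. Temptation gives $y^2\ge wq_2$, and \eqref{eq:lcp} gives $2y\le\gamma(w+q_2)$. So $s=q_2/y\in[0,\gamma)$ satisfies $2s\le\gamma(1+s^2)$. It follows that $(2-\gamma^2)s<\gamma$: this is clear if $s=0$, and otherwise $\gamma s^2<\gamma^2s$. By \eqref{eq:lcp},
\begin{equation}\label{eq:noentry}
b_2\le(2-\gamma^2)q_2+\gamma q_1<\gamma m_1 .
\end{equation}

If $(O_1)$ fails, we therefore have $\gamma m_2\ge m_1$ and $m_2^2\ge\omega_2m_1$. Then $u_1=q_1+\gamma q_2<m_1\le\gamma m_2$. Also $\gamma\omega_2=2m_2-b_2>m_1>q_2$, so $\omega_2>\gamma q_2$. Together with \eqref{eq:noentry}, this gives
\[
I_2(q_2;u_1)\le I_2(q_2;m_1)\le I_2(0;m_1)=\omega_2m_1\le m_2^2 .
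\]
So firm $2$ is tempted. The argument for \eqref{eq:noentry} now gives $b_1<\gamma m_2$. Since $\gamma m_1<m_2$, condition $(O_2)$ holds. This proves the claim.

\subsection{Persistence}

Let $\cE_x$ contain $u^*$ if neither firm is tempted, and contain $u^{(i)}$ if $(O_i)$ holds. It is nonempty, finite and locally bounded. Lower semicontinuity at $u^{(i)}$ follows from the openness of $(O_i)$.

Now take parameters at which neither firm is tempted, and a sequence converging to them. Along a subsequence on which neither firm is tempted, $u^*$ belongs to $\cE_x$ and converges. By the claim, it remains to treat a subsequence on which a fixed firm, say firm $1$, is tempted and satisfies $(O_1)$. In the limit, $\gamma m_1\ge u_2^*$ and $m_1^2\ge I_1(q_1^*;u_2^*)$. Firm $1$ is not tempted there, so $\gamma m_1=u_2^*$. Then $I_1(m_1;u_2^*)=m_1^2$, and strict concavity gives $q_1^*=m_1$, hence $q_2^*=0$. By \eqref{eq:lcp}, either $m_1=0$ or $\omega_1=\gamma m_1$. In both cases $u^{(1)}=(m_1,\gamma m_1)=u^*$ at the limit. So the profiles $u^{(1)}$ along the subsequence converge to $u^*$. \qed

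\section{Proofs of Nonexistence}

Assume that the overselling game has an SPE. Write $\tau=T-t$ and $a(\tau)=1-\theta e^{-r\tau}$. Call firm $i$ \emph{regular} if $x_i\ge2$ and \emph{full} if $x_i=1$. Put $a_i^0=1$ for a regular firm and $a_i^0=a(\tau)$ for a full one. Let $U_i=W_i-e^{-r\tau}\Psi_i(x)$. This is the expected discounted integral of the \emph{net revenue rate} $q_i(a_i^0-u_i)$, and it vanishes for a sold-out firm. With $a_i=1-c_i$, and with $h\oplus j$ denoting an immediate sale by $j$, Lemma \ref{lem:dp}(b) gives
\begin{equation}\label{eq:U}
\begin{gathered}
\partial_\tau U_i=H_i-rU_i,\qquad H_i=q_i(a_i-u_i)+\sum_{j\ne i}q_j\omega_{ij},\\
a_i=a_i^0+U_i(h\oplus i)-U_i(h),\qquad\omega_{ij}=U_i(h\oplus j)-U_i(h).
\end{gathered}
\end{equation}
Statements about stage equilibria below hold for each history and almost every $\tau$.

\subsection{First-order conditions}

By \eqref{eq:lin}, $q_j=(u_j-y)^+/(1-\gamma)$, where $y=\gamma\sum_jq_j$. Among the firms in stock, let $\cA=\{j:u_j>y\}$ be the \emph{active} ones, and let $\cG=\{j:u_j=y\}$. Firms in $\cG$ sell nothing but constrain their rivals' prices, a feature of linear demand familiar from \cite{LS,CV}. For $k\ge0$ put
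\[
d_k=\frac{\gamma}{1+(k-1)\gamma},\qquad\kappa_k=(1-\gamma)(2+d_k).
\]
Then $kd_k<1$, $\kappa_k>2(1-\gamma)$ and $\kappa_k-\kappa_{k+1}=(1-\gamma)d_kd_{k+1}>0$.

Suppose that firm $i$ varies its quantity by moving $u_i=y+(1-\gamma)q_i$, and that the set of rivals whose demand responds is $J$. Each of them changes at rate $-d_{|J|}$, and $y$ changes at rate $(1-\gamma)d_{|J|}$. The marginal payoff of firm $i$ is therefore
\[
D_i(J)=a_i-y-\kappa_{|J|}q_i-d_{|J|}\sum_{j\in J}\omega_{ij}.
\]
The rivals in $\cA$ respond to an increase of $q_i$, and those in $\cA\cup\cG$ respond to a decrease. This leads to the conditions
\begin{equation}\label{eq:nec}
D_i(\cA\setminus\{i\})\le0\quad(i\in S(x)),\qquad D_i\big((\cA\cup\cG)\setminus\{i\}\big)\ge0\quad(i\in\cA).
\end{equation}

In the next two lemmas, constants and the meaning of ``small'' depend only on $\epsilon$ and on an upper bound $\bar\gamma<1$ for $\gamma$.

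\begin{lem}\label{lem:apriori}
For small $\tau$, the sales rates and net revenue rates are bounded, $|U_i|\le C\tau$, and \eqref{eq:nec} holds.
\end{lem}

\begin{proof}
A price can always be raised, so the second condition in \eqref{eq:nec} holds. Let $\mu(\tau)$ be the supremum of $|U_i|$ over firms, histories and remaining times at most $\tau$. It is continuous by Lemma \ref{lem:dp}(b), and $\mu(0)=0$. While $\mu\le1$, the second condition gives $y+2(1-\gamma)q_i\le5$ for active firms. This bounds the sales and net revenue rates, so $\mu(\tau)\le C\tau$. By continuity this estimate holds for all $\tau\le1/(2C)$.

The first condition in \eqref{eq:nec} holds if a small increase of $q_i$ is feasible, which is clear for $P=\R$. If $P=[0,\infty)$, all $u_j\le1$, so $y<1$ and an inactive firm can enter. An active firm with price zero would have the largest quantity, so $q_i\ge1/(1+\epsilon)$. Its second condition would give $(1-\gamma)q_i\le C\tau$, which is impossible for small $\tau$. So every active firm can lower its price.
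\end{proof}

Next suppose that the firms in stock are $n\ge1$ regular firms, labeled $1,\dots,n$, and at most two full firms. Define
\[
y_k=\frac{n\gamma}{n\gamma+\kappa_{n+k-1}},\qquad\text{so that}\qquad y_0<y_1<y_2<1 .
\]
Let $\eta$ be the largest of the numbers $|a_i-a_i^0|$ and $|\omega_{ij}|$ for firms in stock, so that $\eta\le C\tau$. Let $q_F$ be the total quantity of the full firms. Let $k'$ and $k''$ be the numbers of full firms in $\cA$ and in $\cA\cup\cG$.

\begin{lem}\label{lem:static}
For small $\tau$, all regular firms are active and
\[
y_{k'}-2\eta\le y\le y_{k''}+2\eta+\gamma q_F .
\]
An inactive full firm satisfies $a(\tau)-y\le2\eta$. An active firm satisfies $|a_i^0-y-\kappa q_i|\le2\eta$ for some $\kappa\in[\kappa_{n+1},\kappa_{n-1}]$.
\end{lem}

\begin{proof}
We have $|D_i(J)-(a_i^0-y-\kappa_{|J|}q_i)|\le2\eta$. If a regular firm were inactive, \eqref{eq:nec} would give $y\ge1-2\eta$, and then all quantities would be $O(\eta)$. Since $N\gamma\le2\epsilon$, this would give $y=O(\eta)$, a contradiction. So every regular firm is active and satisfies
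\[
\kappa_{n+k'-1}\,q_i\ge1-y-2\eta,\qquad\kappa_{n+k''-1}\,q_i\le1-y+2\eta .
\]
Summing over $i\le n$ gives the bounds on $y$. The last two statements follow directly from \eqref{eq:nec}.
\end{proof}

\subsection{A range of costs with no stage equilibrium}

Suppose that there are two full firms. Put $d=d_{n+1}$, $\kappa=\kappa_{n+1}$ and
\begin{equation}\label{eq:ybar}
\bar y=\frac{\gamma}{n\gamma+\kappa}\sum_{i\le n}\Big(a_i-d\sum_{l\ne i}\omega_{il}\Big).
\end{equation}

\begin{lem}\label{lem:gap}
Consider a sequence of such stage games with $\gamma\le\bar\gamma$. Suppose that there are numbers $\hat\omega>0$ and $\zeta\in[\frac14,\frac34]$, which may vary along the sequence, such that for both orderings $j,j'$ of the full firms
\[
a_j-\bar y=(\zeta+o(1))\,d\hat\omega,\qquad\omega_{jj'}=(1+o(1))\,\hat\omega,\qquad\max_{i\le n}|\omega_{ji}|=o(d\hat\omega).
\]
Then eventually no profile satisfies \eqref{eq:nec} with all regular firms active and $k''=2$.
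\end{lem}

\begin{proof}
Write $D_i^{\rm all}$ for the marginal payoff when all rivals respond, and $D_j^{\rm reg}=D_j(\{1,\dots,n\})$. Since $\sum_{i\le n}q_i=y/\gamma-q_F$,
\begin{equation}\label{eq:sum}
\sum_{i\le n}D_i^{\rm all}=(n+\kappa/\gamma)(\bar y-y)+\kappa q_F .
\end{equation}

\emph{Neither full firm is active.} The sum \eqref{eq:sum} is nonnegative, so $y\le\bar y$. Then $D_j^{\rm reg}\ge(\zeta+o(1))d\hat\omega>0$, contrary to \eqref{eq:nec}.

\emph{Both are active.} The sum vanishes, so $y\ge\bar y$. Then $D_j^{\rm all}\le(\zeta-1+o(1))d\hat\omega<0$, contrary to \eqref{eq:nec}.

\emph{Firm $j$ is active and $j'\in\cG$.} Here $0\le D_j^{\rm all}-D_{j'}^{\rm all}=-\kappa q_j+o(d\hat\omega)$, so $q_j=o(d\hat\omega)$. Hence $D_j^{\rm reg}-D_j^{\rm all}=(1+o(1))d\hat\omega>0$. But \eqref{eq:nec} requires $D_j^{\rm reg}\le0\le D_j^{\rm all}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

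Take $n=1$ and let $(\tau,\theta)\to(0,1-y_2)$, so that $a(\tau)\to y_2$ and $\eta\to0$. All limits in this subsection are uniform over equilibria and histories. We first identify the limiting stage payoffs from Lemma \ref{lem:static}.

Suppose that there are two full firms. Whether both are active or one is inactive, $y\ge y_2-o(1)$. Hence $q_F\to0$. The upper bound on $y$ then forces $k''=2$ and $y\to y_2$. So the stage payoffs of the full firms tend to $0$, and that of firm $1$ tends to a constant $\pi$.

Suppose that there is one full firm $j$. If it were inactive, we would have $y_2-o(1)\le y\le y_1+o(1)$. So both firms are active, and \eqref{eq:nec} consists of equalities. The quantities converge to the unique solution of
\[
1=\gamma(q_1+q_j)+\kappa_1q_1,\qquad y_2=\gamma(q_1+q_j)+\kappa_1q_j .
\]
In this solution $q_j>0$, because $q_j=0$ would give $y_2=y_1$. So the payoff of $j$ tends to $\rho=(1-\gamma^2)q_j^2>0$, and that of firm $1$ tends to a constant $\pi+\nu$.

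By \eqref{eq:U}, in each of these states $U_i$ is $\tau$ times the limiting payoff, plus $o(\tau)$. Fix a history that ends before $T/2$ in the state $(3,1,1,0,\dots,0)$. Firm $1$ is still regular after one more sale. Therefore, for $j=2,3$,
\begin{gather*}
a_1=1+o(\tau),\qquad\omega_{1j}=\nu\tau+o(\tau),\qquad\bar y=y_2(1-2d_2\nu\tau)+o(\tau),\\
a_j=a(\tau)+o(\tau),\qquad\omega_{j1}=o(\tau),\qquad\omega_{jj'}=\rho\tau+o(\tau).
\end{gather*}
Consider the set of $(\tau,\theta)$ with $0<\tau<\tau_1$ and
\[
\frac14<\frac{1-\theta e^{-r\tau}-y_2(1-2d_2\nu\tau)}{d_2\rho\tau}<\frac34 .
\]
It is open and nonempty, and on it $\theta=1-y_2+O(\tau)$. If $\tau_1<T/2$ is small enough, Lemma \ref{lem:gap} with $\hat\omega=\rho\tau$ shows that the stage game has no equilibrium anywhere on this set. The set contains an open rectangle. For $\theta$ in the corresponding interval, the stage game has no equilibrium during an interval of times. This contradicts Lemma \ref{lem:dp}(b). \qed

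\begin{rem}
For $P=\R$, the same proof with $a(\tau)\equiv1-\theta$ applies when $\Psi=0$ and firms $2$ and $3$ have the constant intercept $1-\theta$. So unequal qualities can also destroy equilibrium, without any overselling.
\end{rem}

\subsection{Proof of Theorem \ref{thm:large}}

Suppose that an MPE exists for infinitely many $N$, and let $N\to\infty$ along these values. Then $\gamma\asymp1/N$, and $U_i$ is a function of $(\tau,x)$ that is continuous in $\tau$. Constants now depend only on $\epsilon$, $r$ and $\theta$.

\subsubsection*{Choosing the subgame}
Uniformly in $k\le N$ we have $\kappa_k=2+O(\gamma)$ and $d_k\asymp\gamma$. As $n$ runs from $1$ to $N-2$, the number $y_0$ moves in steps of size $O(\gamma)$ from $O(\gamma)$ to $\epsilon/(2+\epsilon)+O(\gamma)>1-\theta$. Fix the smallest $n$ with $y_0\ge1-\theta$. Then
\[
n\gamma\asymp1,\qquad y_0=1-\theta+O(\gamma),\qquad y_1-y_0\asymp y_2-y_1\asymp\gamma^2 .
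\]
Define $\tau_2$ by $a(\tau_2)=y_2$, and put $\delta=\gamma^{11/4}$. Since $r>0$, we have $a'\asymp1$ near zero, and so $\delta<\tau_2=O(\gamma)$. We work on $0\le\tau\le\tau_2+\delta$, where $a(\tau)\le y_0+O(\gamma^2)$.

Let $x^0$ be the state in which firms $1,\dots,n$ hold $13$ units each, firms $n+1$ and $n+2$ hold one each, and the others are sold out. We consider only states $x\le x^0$.

\subsubsection*{Bounding the value differences}
Suppose first that firms $1,\dots,n$ are all regular in $x$. Lemma \ref{lem:static} gives, in turn,
\begin{equation}\label{eq:rough}
q_F=O(\gamma^2+\eta),\qquad y=y_0+O(\gamma^2+\eta),\qquad q_i=\bar q+O(\gamma^2+\eta)\quad(i\le n),
\end{equation}
where $\bar q=(1-y_0)/\kappa_{n-1}$. Put $\bar\pi_i=\bar q\,(1-y_0-(1-\gamma)\bar q)$ for $i\le n$, and $\bar\pi_i=0$ otherwise. Then $q_i(a_i-u_i)=\bar\pi_i+O(\gamma^2+\eta)$ in these states. For all $x\le x^0$, define
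\[
Z_i=U_i-\bar\pi_i\int_0^\tau e^{-rs}ds,\qquad w(x)=\gamma^2+\sum_{i\le n}\gamma^{x_i-1},\qquad\mu(\tau)=\max_{i,x}\frac{|Z_i(\tau,x)|}{w(x)} .
\]
The weight satisfies $w(x-\e_j)\le w(x)/\gamma$ and $\sum_jw(x-\e_j)\le(N+1/\gamma)w(x)$. Differences of $U_i$ across states equal those of $Z_i$. So $\eta$ and $\sum_jq_j|\omega_{ij}|$ are both $O(\mu w(x)/\gamma)$. In a state where some firm $i\le n$ is not regular, $w\ge1$ and the terms $q_i(a_i-u_i)$ are bounded. Thus in every state
\[
|\partial_\tau Z_i|=|H_i-\bar\pi_i-rZ_i|\le C\,w(x)\,(1+\mu/\gamma).
\]
Since $\tau=O(\gamma)$, Gronwall's inequality gives $\mu=O(\gamma)$.

Call $x$ \emph{safe} if $x_i\ge5$ for all $i\le n$. At a safe state, and after one further sale, $w=O(\gamma^2)$. Hence $\eta=O(\gamma^3)$ in safe states.

\subsubsection*{The values of the full firms}
Consider a safe state with $k\in\{1,2\}$ full firms. By Lemma \ref{lem:static} and \eqref{eq:rough}, each of them has $q_j=\frac12(a-y)^++O(\gamma^3)$, and $y\le y_k+O(\gamma^3)$. If all $k$ are active, then also $y\ge y_k-O(\gamma^3)$. If one is inactive, then $a-y\le O(\gamma^3)$. In either case
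\begin{equation}\label{eq:qfull}
q_j=\tfrac12\big(a(\tau)-y_k\big)^++O(\gamma^3).
\end{equation}
The net revenue rate of a full firm is $q_j(q_j+O(\gamma^3))$. Moreover $q_j=0$ unless $a(\tau)\ge y_0-O(\gamma^3)$, which confines its sales in safe states to a time interval of length $O(\gamma^2)$.

Now let $|\tau-\tau_2|\le\delta$, and start from a state with $x_i\ge12$ for all $i\le n$. Leaving the safe states requires eight sales by one firm. Sales rates are bounded, so this has probability at most $n(C\gamma)^8=O(\gamma^7)$. It therefore contributes $O(\gamma^8)$ to $U_j$.

If $k=1$, firm $j$ sells with probability $O(\gamma^4)$, and \eqref{eq:qfull} gives
\[
U_j=\hat\omega+o(\gamma^6),\qquad\hat\omega:=\frac14\int_0^{\tau_2}\big((a(s)-y_1)^+\big)^2ds\asymp\gamma^6 .
\]
If $k=2$, the expected net revenue of $j$ while both full firms are in stock is $O(\gamma^2\cdot\gamma^6+\delta^3)=O(\gamma^8)$. The other full firm sells first with probability $O(\gamma^5)$, after which $j$ earns $O(\gamma^6)$ in safe states. So $U_j=O(\gamma^8)$.

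By \eqref{eq:U}, in the state $x^0$ and for $|\tau-\tau_2|\le\delta$, we obtain
\begin{equation}\label{eq:fine}
a_j=a(\tau)+O(\gamma^8),\qquad\omega_{jj'}=(1+o(1))\,\hat\omega,\qquad\omega_{ji}=O(\gamma^8)\quad(i\le n).
\end{equation}
Also $k''=2$ there. Otherwise a full firm would be inactive, and Lemma \ref{lem:static} would give $y_2-O(\delta)\le y\le y_1+O(\gamma^3)$, contrary to $y_2-y_1\asymp\gamma^2$.

\subsubsection*{Crossing the range with no equilibrium}
In the state $x^0$, \eqref{eq:ybar} gives $\bar y=y_2+O(\gamma^3)$. The function $a(\tau)-\bar y(\tau)$ is continuous, because the equilibrium is Markov. For some $c>0$ it is below $-c\delta$ at $\tau_2-\delta$ and above $c\delta$ at $\tau_2+\delta$. Since $d\hat\omega\asymp\gamma^7$, there is an open interval of times on which
\[
\tfrac14\,d\hat\omega<a(\tau)-\bar y(\tau)<\tfrac34\,d\hat\omega .
\]
The errors $O(\gamma^8)$ in \eqref{eq:fine} are $o(d\hat\omega)$. So for large $N$, Lemma \ref{lem:gap} shows that the stage game has no equilibrium on this interval. This contradicts Lemma \ref{lem:dp}(b). \qed

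\end{document}
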